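# The Regret Tail of Anytime Optimistic Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the tail of the regret $R_K$ of optimistic Q-learning in tabular episodic MDPs when the number of episodes $K$ is not known in advance. If the exploration budget grows like $k^\alpha$ in the episode index $k$, the far tail of model-based optimism is known to decay like $\exp(-x^\alpha)$. For Q-learning with horizon $H$, we show that the worst-case tail is
$$\mathbb P(R_K\ge x)=\exp\big(-\Theta(x^{\alpha^{H-1}})\big).$$
The upper bound holds on every MDP. The lower bound holds on a fixed MDP with $H$ states, two actions and gap at least $1/2$, for a broad class of step sizes and bonuses. With a logarithmic budget and $H\ge3$, the regret on this MDP is almost surely $O(\log K)$, while its expectation is linear up to an iterated logarithm. The cause is a cascade in which a temporary error at one stage is stored in the table and produces a much longer error at the preceding stage. Restarting the table removes the cascade and restores the exponent $\alpha$.

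## 1 Introduction

We study regret minimization in finite-horizon tabular MDPs with unknown transitions. The two standard optimistic methods are UCBVI (Azar et al., 2017), which plans in an estimated model, and optimistic Q-learning (Jin et al., 2018), which averages bootstrapped targets. Both use a bonus proportional to $\sqrt{L/n}$, where $n$ is a visit count. We call $L$ the *exploration budget*.

Khodadadian and Moharrami (2025) showed that a polynomial budget gives the regret a light tail. They treat UCBVI with the $K$-dependent budget $K^\alpha$ and with the anytime budget $k^\alpha$, and Q-learning with the $K$-dependent budget. In all three cases, linear regret has probability at most $\exp(-\Omega(K^\alpha))$.

We ask what happens in the fourth case, Q-learning with an anytime budget. One might expect the same answer, since by episode $k$ the bonus covers every sampling error that is more likely than about $\exp(-k^\alpha)$. However, a Q-table also contains targets that were computed under smaller budgets. We show that these targets determine the tail.

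Write $L(k)$ for the budget and $L_j$ for its $j$-fold composition. Our results are as follows.

- **Upper bound.** If the current bonus is added whenever the table is read, then $\mathbb P(R_K\ge x)\le2\exp(-L_{H-1}(x/8H^2))$ for all $x$ above a gap-dependent baseline of order $L(K)$ (Theorem 1).
- **Matching lower bound.** On a fixed MDP, $\mathbb P(R_K\ge x)\ge\exp(-CL_{H-1}(x))$. This holds even for data-dependent averaging weights and bonuses (Theorem 2).
- **Exact exponent.** The worst-case Weibull exponent is therefore $\alpha^{H-1}$. For a logarithmic budget and $H\ge3$, the expected regret on that MDP is $K/(\ln_{H-2}K)^{\Theta(1)}$, where $\ln_j$ is the $j$-fold logarithm. Increasing the constant in the bonus does not help (Corollary 1).
- **Two variants.** Simply replacing $K$ by $k$ in the usual update gives linear expected regret for every $\alpha<1$ (Proposition 1). Restarting whenever the budget doubles gives exponent $\alpha$ (Proposition 2).

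To our knowledge, these are the first matching tail bounds for the regret of anytime Q-learning.

## 2 Related Work

**Regret tails.** Audibert et al. (2009) showed that the regret of anytime UCB has only polynomial concentration. Salomon and Audibert (2011) and Fan and Glynn (2024) extended this to large classes of policies. The underlying event is an unlucky start for the best arm, and it is the base case of our construction. Simchi-Levi et al. (2023) used polynomial bonuses to trade expected regret against tail risk in bandits. For MDPs, the closest results are those of Khodadadian and Moharrami (2025) and the sharper bounds of Lee and Oh (2026). The latter allow general bonus schedules but concern a model-based algorithm.

**Optimistic Q-learning.** Yang et al. (2021) proved logarithmic regret for the algorithm of Jin et al. (2018), and Zhang et al. (2025) refined its dependence on the gaps. These bounds use a budget fixed in advance. Our Lemma 2 is the weighted-sum argument of Yang et al. Adding a bonus during both action selection and bootstrapping was proposed by Rashid et al. (2020), whose added bonus does not grow with time. The bias from old targets is a known obstacle to optimal dependence on $H$ (Ménard et al., 2021). Here it changes the dependence on $K$.

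**Compounding across depth.** Coquelin and Munos (2007), corrected by Orseau and Munos (2024), showed that tree search can need an iterated-exponential time to solve a deterministic chain. Shah et al. (2019) obtained polynomial concentration for tree search with polynomial bonuses. In tree search, the budget of a node depends on its own visit count, so neglecting a subtree also slows exploration inside it. That mechanism is absent here, because every state uses the global episode index. Our lower bound instead makes the learner sample the optimal action heavily, at a time when its targets are too low.

## 3 Problem Formulation

An MDP has $S$ states, $A\ge2$ actions, stages $h=0,\dots,H-1$ with $H\ge2$, and an initial state $s_0$. The rewards $r_h(s,a)\in[0,1]$ are known. The kernels $P_h$, $h\le H-2$, are unknown. We write $V_h^\pi$, $V_h^*$ and $Q_h^*$ for the usual value functions, which vanish at $h=H$. Let $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. We assume that some gap is positive and denote the smallest positive gap by $\mathrm{gap}^*$.

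In episode $k=1,2,\dots$, the learner follows a policy $\pi^k$ and observes $(s_h^k,a_h^k)_{h<H}$. Its regret is
$$R_K=\sum_{k=1}^K\big(V_0^*(s_0)-V_0^{\pi^k}(s_0)\big).$$
An *entry* is a triple $(h,s,a)$, and $n_h^k(s,a)$ counts its visits before episode $k$. For each entry with $h\le H-2$, we draw in advance an independent i.i.d. sequence $X_1,X_2,\dots$ from $P_h(\cdot\mid s,a)$. The $t$-th visit to the entry leads to $X_t$.

Fix $\alpha\in[0,1)$ and $\mu>0$. The budget is
$$L(x)=\ln(2SAHx)+\mu x^\alpha\qquad(x\ge1),$$
extended by $L(x)=xL(1)$ on $[0,1]$. Let $g=L^{-1}$. We write $L_j$ and $g_j$ for the $j$-fold compositions, with $L_0$ and $g_0$ the identity. For $x\ge1$ we have $L(x)\ge1$ and $xL'(x)\le L(x)$. Thus $L(x)/x$ is nonincreasing, and it tends to zero. Consequently,
$$L_j(cx)\le cL_j(x),\quad g_j(cx)\ge c\,g_j(x)\quad(c\ge1),\qquad\lim_{x\to\infty}g(x)/x=\infty.\tag{1}$$

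## 4 Main Results

Section 4.1 defines the algorithm and bounds its tail from above. Section 4.2 gives the matching lower bound, and Section 4.3 treats the two variants.

### 4.1 Upper tail bound: anytime optimistic Q-learning

Define the bonus scale and the step sizes by
$$\phi(k,n)=H^{3/2}\sqrt{\frac{L(k)}{n+1}},\qquad\lambda_t=\frac{H+1}{H+t+1}.$$
A bonus can enter in two places. A *stored* bonus, with coefficient $\kappa_0\ge0$, is written into the table during an update. A *live* bonus, with coefficient $\kappa_1\ge0$, is added when the table is read.

> **Algorithm 1: Anytime optimistic Q-learning**
>
> Initialize $Q_h(s,a)=H$ for every entry. For $k=1,2,\dots$:
>
> 1. **Planning.** Set $V_H^k\equiv0$ and
> $$I_h^k(s,a)=Q_h(s,a)+\kappa_1\phi(k,n_h^k(s,a)),\qquad V_h^k(s)=\min\{H,\max_aI_h^k(s,a)\}.$$
> 2. **Execution.** Follow the policy $\pi^k$ that is greedy for the indices $I^k$, breaking ties by a fixed rule.
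> 3. **Update.** For each $h$, with $(s,a)=(s_h^k,a_h^k)$ and $n=n_h^k(s,a)$, set
> $$Q_h(s,a)\leftarrow(1-\lambda_{n+1})Q_h(s,a)+\lambda_{n+1}\big(r_h(s,a)+V_{h+1}^k(s_{h+1}^k)+\kappa_0\phi(k,n)\big).$$

The choice $(\kappa_0,\kappa_1)=(4,0)$ is the Q-learning algorithm of Khodadadian and Moharrami (2025) with $K$ replaced by $k$. Proposition 1 below shows that a live bonus is needed.

**Theorem 1.** *Let $\kappa_0\ge0$ and $\kappa_1\ge3$. Put $\kappa=3+3\kappa_0+\kappa_1$ and*
$$m_K=\frac{22\kappa^2H^6SA\,L(K)}{\mathrm{gap}^*}.$$
*On every MDP, and for every $y\ge1$ with $L(y)\le y$, Algorithm 1 satisfies*
$$\mathbb P\big(\exists K:\ R_K\ge m_K+4H^2y\big)\le2\exp(-L_{H-1}(y)).\tag{2}$$
*In particular,*
$$\mathbb P(R_K\ge x)\le2\exp\Big(-L_{H-1}\Big(\frac{x}{8H^2}\Big)\Big)\qquad\text{for all }x\ge2m_K.\tag{3}$$

The baseline $m_K$ has the same order as in the $K$-dependent bound of Khodadadian and Moharrami, and we have not optimized its dependence on $H$. The new feature is the exponent, which contains one application of $L$ for each transition in an episode.

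### 4.2 Lower tail bound: averaging rules

Fix an entry and an episode $k$. Let $n=n_h^k(s,a)$, and let $k_1<\dots<k_n$ be the episodes of the earlier visits. The *targets* of the entry are
$$Y_t=r_h(s,a)+V_{h+1}^{k_t}(s_{h+1}^{k_t}),\qquad1\le t\le n,$$
and we put $Y_0=H$.

An *averaging rule* is a learner that acts greedily for indices $I^k$, defines $V^k$ from them as in Algorithm 1, and satisfies
$$I_h^k(s,a)=\sum_{t=0}^nw_tY_t+U.\tag{4}$$
Here the weights $w_t\ge0$ sum to one, and $U\ge0$. Both may depend on the entire past, subject to the following conditions for some positive constants $W$, $c_0$ and $(C_\varepsilon)_{\varepsilon>0}$:

- **(C1)** $w_t\le W/(n+1)$ for all $t$.
- **(C2)** $U\ge H$ whenever $n+1\le c_0L(k)$.
- **(C3)** $U\le\varepsilon$ whenever $n\ge C_\varepsilon L(k)$.

Condition (C1) allows sample means, as well as averages over a recent constant fraction of the targets. Conditions (C2) and (C3) say only that the bonus fades after about $L(k)$ visits.

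Unrolling the update of Algorithm 1 gives (4), with weights $w_{t,n}=\lambda_t\prod_{j=t+1}^n(1-\lambda_j)$ and
$$U=\kappa_1\phi(k,n)+\kappa_0\sum_{t=1}^nw_{t,n}\phi(k_t,t-1).$$
By Lemma 6 in the Appendix, (C1) holds with $W=2H$, and
$$\kappa_1\phi(k,n)\le U\le(\kappa_1+3\kappa_0)\phi(k,n).\tag{5}$$
Hence Algorithm 1 is an averaging rule whenever $\kappa_1>0$.

**Theorem 2.** *For every $H\ge2$ and $W\ge1$, there is an MDP with $S=H$, $A=2$ and $\mathrm{gap}^*\ge1/2$ that has the following property. For every averaging rule with constant $W$, there are $C,x_0<\infty$ such that*
$$\mathbb P(R_K\ge x)\ge\exp\big(-C\,L_{H-1}(x)\big)\qquad\text{for all }x\ge x_0\text{ and }K\ge4x.$$

The MDP does not depend on $x$ or $K$. The constants $C$ and $x_0$ depend on $H$ and on the parameters of the rule, and we make no attempt to keep them small.

**Corollary 1.** *Run Algorithm 1 with $\kappa_1\ge3$ on the MDP of Theorem 2 for $W=2H$. The following hold as $K\to\infty$, uniformly over $2m_K\le x\le K/4$.*

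*(a) If $0<\alpha<1$, then $\mathbb P(R_K\ge x)=\exp\big(-\Theta(x^{\alpha^{H-1}})\big)$ and $\mathbb E[R_K]=O(K^\alpha)$.*

*(b) If $\alpha=0$ and $H\ge3$, then $\mathbb P(R_K\ge x)=(\ln_{H-2}x)^{-\Theta(1)}$. Moreover, $R_K=O(\ln K)$ almost surely, whereas*
$$\mathbb E[R_K]=K/(\ln_{H-2}K)^{\Theta(1)}.$$

*The upper bounds in both parts hold on every MDP.*

*Proof.* We have $L_j(x)=\Theta(x^{\alpha^j})$ if $\alpha>0$, and $L_j(x)=\ln_jx+O(1)$ if $\alpha=0$. The tail statements follow from Theorems 1 and 2. Integrating (3) gives the expectation in (a). In (b), letting $y\to\infty$ in (2) gives the almost sure bound. The expectation follows from
$$\tfrac K4\,\mathbb P(R_K\ge K/4)\le\mathbb E[R_K]\le\sqrt K+HK\,\mathbb P(R_K\ge\sqrt K).\qquad\square$$

For example, take $\alpha=1/2$ and $H=11$. Anytime UCBVI has regret above $K/4$ with probability $\exp(-\Omega(K^{1/2}))$. For Algorithm 1 this probability is $\exp(-\Theta(K^{1/1024}))$. Part (b) also separates Q-learning from bandits, where a budget of order $\ln k$ gives logarithmic expected regret (Auer et al., 2002).

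### 4.3 Stored bonuses and restarts

**Proposition 1.** *Let $\kappa_1=0$. For every $\kappa_0\ge0$, $\alpha\in[0,1)$, $\mu>0$ and $H\ge2$, there is an MDP with $S=A=2$ on which Algorithm 1 satisfies $\liminf_K\mathbb E[R_K]/K>0$.*

A stored bonus cannot raise an entry that is no longer visited. The result is incomplete learning of the kind described by Rothschild (1974).

**Proposition 2.** *In the setting of Theorem 1, reset the table and the visit counts whenever $\lfloor\log_2L(k)\rfloor$ increases. The resulting anytime algorithm satisfies*
$$\mathbb P(R_K\ge x)\le3\exp\Big(-\frac12L\Big(\frac{x}{8H^2}\Big)\Big)\qquad\text{for all }x\ge8m_K.$$

This is the familiar doubling trick (see Besson and Kaufmann, 2018), applied to the budget. It shows that the loss in Theorem 2 comes from keeping old targets, and that model-free learners can avoid it. For $H\ge3$, periodically discarding all data strictly improves the worst-case tail.

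## 5 Proof Sketch

**Old targets delay optimism.** Suppose stage $h+1$ is optimistic from episode $T$ on. An entry at stage $h$ then holds at most $T$ targets that may be too low. The live bonus compensates for them once $L(k)\ge T$, that is, from episode $g(T)$ on. Repeating this at each stage gives Theorem 1.

**A first lock.** At the last transition, let the optimal action start with $N$ unlucky outcomes. This has probability $e^{-O(N)}$. The action is then avoided until about episode $g(N)$, when the estimated value of its state rises.

**Two late rises create a longer lock.** Consider a state whose optimal action $\mathsf a$ and suboptimal action $\mathsf b$ lead to two such states. Arrange that the successor of $\mathsf b$ rises near episode $T$, and that the successor of $\mathsf a$ rises somewhat later. Choose the rewards so that the apparent action values satisfy
$$\mathsf b_{\text{before}}<\mathsf a_{\text{before}}<\mathsf b_{\text{after}}<\mathsf a_{\text{after}}.$$
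Until episode $T$, the learner correctly plays $\mathsf a$ and fills its entry with order $T$ low targets. It then switches to $\mathsf b$. The later rise of the successor of $\mathsf a$ is not recorded, because $\mathsf a$ is no longer played. The bonus needs until about episode $g(T)$ to outweigh the stored targets.

**Iteration.** The second lock requires no further bad luck, and it ends with another rise in value. A triangular array of states repeats the step at every stage. One event of probability $e^{-O(N)}$ thus causes regret for about $g_{H-1}(N)$ episodes.

## 6 Proof Analysis

### 6.1 Proof of Theorem 1

For an entry $(h,s,a)$, define
$$\xi_n=\sum_{t=1}^nw_{t,n}\big(V_{h+1}^*(X_t)-\mathbb E\,V_{h+1}^*(X_t)\big).$$
Subtracting the Bellman equation from (4) gives
$$(I_h^k-Q_h^*)(s,a)=w_{0,n}\big(H-Q_h^*(s,a)\big)+\sum_{t=1}^nw_{t,n}\big(V_{h+1}^{k_t}-V_{h+1}^*\big)(X_t)+\xi_n+U.\tag{6}$$
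When $h=H-1$, both $\xi_n$ and the sum are zero.

For $\ell\ge0$, let $\mathcal E_\ell$ be the event that, for all entries and all $n\ge1$,
$$|\xi_n|\le H^{3/2}\sqrt{\frac{\ell+2\ln(2SAHn)}{n+1}}.$$
Since $\sum_tw_{t,n}^2\le2H/(n+1)$, Hoeffding's inequality gives $\mathbb P(|\xi_n|>z)\le2e^{-(n+1)z^2/H^3}$. A union bound yields $\mathbb P(\mathcal E_\ell^c)\le e^{-\ell}$. On $\mathcal E_\ell$,
$$|\xi_n|\le\sqrt3\,\phi(k,n)\qquad\text{whenever }n\le k\text{ and }L(k)\ge\ell.\tag{7}$$

**Lemma 1.** *Let $\kappa_1\ge3$, $y\ge1$, $L(y)\le y$ and $\ell=L_{H-1}(y)$. On $\mathcal E_\ell$, we have $V_h^k\ge V_h^*$ for all $h$ and all $k\ge L_h(y)$.*

*Proof.* The sequence $L_h(y)$ is nonincreasing in $h$. At stage $H-1$, equation (6) gives $I_h^k\ge Q_h^*$ for every $k$.

Suppose the claim holds at stage $h+1\le H-1$, and let $k\ge L_h(y)$. Then $L(k)\ge L_{h+1}(y)\ge\ell$. A summand in (6) can be negative only if $k_t<L_{h+1}(y)$. Such indices form an initial segment $1,\dots,m$ with $m\le L(k)$. By Lemma 6(d), their total weight is at most
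$$\frac{m+1}{n+1}\le\sqrt{\frac{m+1}{n+1}}\le\sqrt{\frac{2L(k)}{n+1}}.$$
Each difference is at least $-H$, and $H\ge2$, so the sum in (6) is at least $-\phi(k,n)$. With (5) and (7), this gives
$$I_h^k-Q_h^*\ge(\kappa_1-1-\sqrt3)\,\phi(k,n)\ge0.$$
Since $V_h^*\le H$, we conclude that $V_h^k\ge V_h^*$. $\square$

Let $\delta_h^k=\max\{0,\,V_h^k(s_h^k)-Q_h^*(s_h^k,a_h^k)\}$, and put $\delta_H^k=0$.

**Lemma 2.** *Let $\kappa_0,\kappa_1\ge0$ and $L(K)\ge\ell$. On $\mathcal E_\ell$, for every $h$ and every $\mathcal K\subseteq\{1,\dots,K\}$,*
$$\sum_{k\in\mathcal K}\delta_h^k\le\kappa\sqrt{11H^5SA\,L(K)\,|\mathcal K|}.$$

*Proof.* Put $\rho=\kappa H^{3/2}\sqrt{L(K)}$. Apply (6) to the entry visited at stage $h$ of episode $k\le K$, and let $n$ be its count. We have $V_h^k(s_h^k)\le I_h^k(s_h^k,a_h^k)$ and $w_{0,n}H\le\phi(K,n)$. Together with (5) and (7), this gives
$$\delta_h^k\le\frac{\rho}{\sqrt{n+1}}+\sum_{t=1}^nw_{t,n}\delta_{h+1}^{k_t}.$$
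Multiply by numbers $\omega_k\in[0,\bar\omega]$ with sum at most $|\mathcal K|$, and add over $k\le K$.

If the visits to one entry carry total weight $z$, their first terms contribute at most $\rho\bar\omega\int_0^{z/\bar\omega}v^{-1/2}\,dv=2\rho\sqrt{\bar\omega z}$. The Cauchy–Schwarz inequality over the $SA$ entries gives
$$\sum_k\omega_k\delta_h^k\le2\rho\sqrt{\bar\omega SA|\mathcal K|}+\sum_k\omega_k'\delta_{h+1}^k.$$
Here $\omega'_{k_t}=\sum_{n\ge t}\omega_{k_{n+1}}w_{t,n}$, where the sum runs over the later visits to the same entry up to episode $K$. By Lemma 6(a) and (c), the new weights have sum at most $|\mathcal K|$ and maximum at most $(1+1/H)\bar\omega$.

Start from the indicator of $\mathcal K$ and iterate up to stage $H$. The total is at most $2H\rho\sqrt{eSA|\mathcal K|}$, and $4e\le11$. $\square$

We now prove (2). Take $\ell=L_{H-1}(y)\le y$. If $K<y$, then $R_K\le Hy$. We may therefore assume $K\ge y$, which implies $L(K)\ge\ell$.

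Work on $\mathcal E_\ell$ and fix $h$. Let $\mathcal K$ be the set of episodes in $[y,K]$ with a suboptimal action at stage $h$, and let $\Sigma$ be the sum of the corresponding gaps. By Lemma 1, each of these gaps is at most $\delta_h^k$. Also $|\mathcal K|\le\Sigma/\mathrm{gap}^*$. Lemma 2 therefore gives
$$\Sigma\le11\kappa^2H^5SA\,L(K)/\mathrm{gap}^*.$$
Writing $G_k=\sum_h\mathrm{gap}_h(s_h^k,a_h^k)\in[0,H^2]$ and summing over $h$, we obtain
$$\sum_{k\le K}G_k\le H^2y+m_K/2.\tag{8}$$
By Lemma 7, outside a further event of probability at most $e^{-\ell}$, we have $R_K<m_K+2H^2y+2H^2\ell$ for all such $K$. This proves (2).

For (3), we may assume $x\le HK$. Then $y=x/(8H^2)$ satisfies $L(K)\le y\le K$, because $x\ge2m_K$ and $\mathrm{gap}^*\le H$. Hence $L(y)\le y$ and $x\ge m_K+4H^2y$, so (2) applies. $\square$

### 6.2 Proof of Theorem 2

**The MDP.** Call $j=H-1-h$ the *level* of stage $h$. Set
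$$\theta=\frac1{4H},\qquad\varepsilon=\frac\theta{4H},\qquad\varepsilon_j=(j+1)\varepsilon,\qquad\eta=\frac{\varepsilon}{8W(H+1)}.$$
Let $v_0=1/4$, and for $1\le j\le H-1$ let
$$\sigma_j=\tfrac34-(j-1)\theta,\qquad v_j=v_{j-1}+\sigma_j.$$
Thus $\sigma_j\ge1/2$, $v_1=1$, $v_j\le H-1$ and $\varepsilon_j\le\theta/4$.

The states are $1,\dots,H$, the actions are $\mathsf a$ and $\mathsf b$, and $s_0=1$. At level $0$, the reward is $1$ in state $2$ and $0$ elsewhere. At the other levels, the actions in state $i$ have the following rewards and designated successors.

| Level | Action | Reward | Designated successor |
|---|---|---|---|
| $1$ | $\mathsf a$ | $0$ | $2$ |
| $1$ | $\mathsf b$ | $1/4$ | $1$ |
| $j\ge2$ | $\mathsf a$ | $\sigma_j$ | $\min\{i+1,H\}$ |
| $j\ge2$ | $\mathsf b$ | $0$ | $i$ |

With probability $1-\eta$, the next state is the designated successor. Otherwise it is drawn uniformly from all states.

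All states at a given level $j\ge1$ have the same optimal value. The gap of $\mathsf b$ is $3/4-\eta$ at level $1$ and $\sigma_j$ at level $j\ge2$. Hence $\mathrm{gap}^*\ge1/2$.

**The rare event.** Let $N_1,\dots,N_{H-1}$ be positive integers, to be chosen below. Let $\mathcal B$ be the event that, for each $i\le H-1$, the first $N_i$ draws for action $\mathsf a$ in state $i$ at level $1$ all equal state $1$. Then
$$\mathbb P(\mathcal B)=(\eta/H)^{N_1+\dots+N_{H-1}}.\tag{9}$$
On $\mathcal B$, call a draw *regular* if it is one of these forced draws or equals the designated successor. A target is regular if its draw is. All targets at level $0$ are regular.

Put $p=\eta/(4H)$. Let $\mathcal T$ be the event that, for all $n\ge n_0$:

- each entry has at most $2\eta n$ irregular draws among its first $n$;
- the initial state at level $H-1$, and each state at levels $2,\dots,H-2$, is visited at least $pn$ times before episode $n$.

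Given $\mathcal B$, the draws remain independent, and each is irregular with probability at most $\eta$. Draws at levels $j\ge2$ are unaffected by the conditioning. In every episode, each listed state is therefore visited with conditional probability at least $\eta/H$. The Hoeffding and Azuma inequalities give failure probabilities that decay geometrically in $n$. We can thus fix $n_0$, independently of the $N_i$, so that $\mathbb P(\mathcal T\mid\mathcal B)\ge1/2$.

From now on we work on $\mathcal B\cap\mathcal T$, and the argument is deterministic.

**Bounds on the indices.** Since $U\ge0$, equation (4) gives the following bounds in every episode:
$$V^k(2)\ge1\ \text{ at level }0,\qquad I^k(i,\mathsf b)\ge\tfrac14\ \text{ at level }1,\qquad I^k(i,\mathsf a)\ge v_j-\tfrac34\ \text{ at level }j\ge2.\tag{10}$$
The last bound follows by induction. Every state at level $j-1$ has $V^k\ge v_{j-1}-3/4$, and action $\mathsf a$ adds the reward $\sigma_j$.

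**Lemma 3.** *There is $D\ge2$, independent of the $N_i$, such that the following hold for every entry, every episode $k$ and every $z\in[0,H]$. Here $n$ is the count of the entry, and only targets collected before episode $k$ are considered.*

*(a) If at most $M$ regular targets exceed $z$, and $n\ge D(M+L(k))$, then $I^k\le z+\varepsilon$.*

*(b) If $M\ge1$, at most $M$ regular targets are below $z$, and $\max\{n,L(k)\}\ge DM$, then $I^k\ge z-\varepsilon$.*

*Proof.* All $Y_t$ lie in $[0,H+1]$. Suppose $n\ge n_0$. By (C1), the term $Y_0$, the irregular targets and the $M$ exceptional targets can move the weighted average past $z$ by at most
$$(H+1)W\,\frac{2\eta n+M+1}{n+1}\le\frac\varepsilon4+(H+1)W\,\frac{M+1}{n+1}.$$

In (a), we have $n\ge D(M+1)$ and $n\ge DL(k)$. For large $D$, it follows that $n\ge n_0$, that the last term is at most $\varepsilon/4$, and that $U\le\varepsilon/2$ by (C3).

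In (b), if $n+1\le c_0L(k)$, then $I^k\ge H$ by (C2). Otherwise $n+1\ge\min\{1,c_0\}DM$. For large $D$, we again have $n\ge n_0$, and the last term is at most $\varepsilon/4$. Since $U\ge0$, the claim follows. $\square$

When a state is visited in episode $k$, we call its value $V^k$ a *reading*. A reading is at most the index of the action played. Above level $0$, each target is a reward plus a reading at the next level, and distinct targets of an entry use distinct readings.

Define the *ceiling* $\bar v$ of a state to be its reward at level $0$, and $v_j$ at level $j\ge1$.

**Lemma 4.** *There is $F$, depending only on $D$ and $H$, such that for every $k$, each state at level $j$ has at most $FL(k)$ readings above $\bar v+\varepsilon_j$ in episodes $1,\dots,k$.*

*Proof.* We construct a constant $F_j$ for each level, starting from $F_{-1}=0$. Along a regular draw, the reward plus the ceiling of the next state is at most the ceiling of the current state. Up to episode $k$, each action at level $j$ therefore has at most $F_{j-1}L(k)$ regular targets above $\bar v+\varepsilon_{j-1}$. This is also true at level $0$, where every target equals $\bar v$.

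By Lemma 3(a), a reading above $\bar v+\varepsilon_j$ requires the played action to have count below $D(F_{j-1}+1)L(k)$. There are two actions, so $F_j=2D(F_{j-1}+1)+2$ suffices. Take $F=F_{H-1}$. $\square$

**Time scales.** Fix an integer
$$\Gamma\ge\max\{3D^4(F+4),\ 3D/p\}.$$
For a large integer $N$, set $N_i=\Gamma^{2Hi}N$. For $1\le j\le H-1$ and $1\le i\le H-j$, define
$$\tau^\pm_{j,i}=g_j(\Gamma^{\pm j}N_i),\qquad M_{j,i}=L(\tau^+_{j,i})=g_{j-1}(\Gamma^jN_i),\qquad u_{j,i}=g_{j-1}(3D^2\Gamma^{j-1}N_i).$$
All these quantities tend to infinity with $N$. The next lemma describes the cascade.

**Lemma 5.** *For all sufficiently large $N$, each state $i\le H-j$ at each level $j\ge1$ has the following properties.*

*(i) Action $\mathsf a$ is played at most $u_{j,i}$ times before episode $\tau^-_{j,i}$.*

*(ii) Over the entire run, at most $u_{j,i}$ regular targets of $\mathsf a$ are below $v_j-\varepsilon_{j-1}$.*

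*(iii) There is a time $\tau_{j,i}\in[\tau^-_{j,i},\tau^+_{j,i}]$ such that at most $M_{j,i}$ readings before $\tau_{j,i}$ exceed $v_{j-1}+\varepsilon_j$, and every reading from $\tau_{j,i}$ on is at least $v_j-\varepsilon_j$.*

*Proof.* We prove (i) and (ii) at level $1$. We then show that they imply (iii) at the same level, and that (iii) implies (i) and (ii) at the next level. Throughout, $u=u_{j,i}$.

*Step 1: (i) and (ii) at level $1$.* Suppose that $k<\tau^-_{1,i}$ and that $\mathsf a$ has been played exactly $N_i$ times. All its targets are then readings of state $1$ at level $0$. By Lemma 4, at most $FL(k)$ of them exceed $\varepsilon_0$. Moreover, $N_i\ge\Gamma L(k)\ge D(F+1)L(k)$. Lemma 3(a) and (10) give
$$I^k(i,\mathsf a)\le\varepsilon_1<\tfrac14\le I^k(i,\mathsf b).$$
Thus $\mathsf a$ is played at most $N_i\le u$ times before $\tau^-_{1,i}$. By (10), every regular target after the first $N_i$ is at least $1=v_1$. This proves (i) and (ii).

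*Step 2: (i) and (ii) imply (iii).* Let $\tau_{j,i}$ be the first episode $k$ with
$$\max\{n^k(i,\mathsf a),L(k)\}\ge Du.$$
For $k<\tau^-_{j,i}$, the count is at most $u$ by (i), and $L(k)\le g_{j-1}(\Gamma^{-j}N_i)\le u$. Hence $\tau_{j,i}\ge\tau^-_{j,i}$. In the other direction, (1) and $\Gamma\ge6D^3$ give
$$\tau_{j,i}\le g(Du)+1\le g(2Du)\le\tau^+_{j,i}.$$
From $\tau_{j,i}$ on, (ii) and Lemma 3(b) give $I^k(i,\mathsf a)\ge v_j-\varepsilon_j$. The readings satisfy the same bound.

Before $\tau_{j,i}$, action $\mathsf a$ is played at most $Du+1$ times, and $L(k)<Du$. By Lemma 4, at most $FDu$ regular targets of $\mathsf b$ in this period exceed $v_{j-1}+\varepsilon_{j-1}$. For $j=1$, this uses $v_0=1/4$. By Lemma 3(a), a visit that plays $\mathsf b$ can have a reading above $v_{j-1}+\varepsilon_j$ only while the count of $\mathsf b$ is below $D^2(F+1)u$. The number of readings above $v_{j-1}+\varepsilon_j$ is therefore at most
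$$Du+D^2(F+1)u+2\le D^2(F+4)u\le\frac{\Gamma}{3D^2}\,u\le M_{j,i}.$$

*Step 3: (iii) at level $j-1$ implies (i) and (ii) at level $j\ge2$.* The designated successors of $\mathsf b$ and $\mathsf a$ are $i$ and $i+1$, and (iii) applies to both. Abbreviate
$$T=\tau^-_{j-1,i},\qquad\tau=\tau_{j-1,i},\qquad\tau'=\tau_{j-1,i+1},\qquad M=M_{j-1,i},\qquad M'=M_{j-1,i+1}.$$
The definitions, (1) and $N_{i+1}=\Gamma^{2H}N_i$ give
$$T\le\tau\le u\le\tau',\qquad L(\tau)\le M\le M',\qquad L(u)\ge3D^2M,\qquad L(\tau^-_{j,i})\le T/\Gamma.\tag{11}$$
By (1), we also have $g_{r+1}(cN)/g_r(c'N)\to\infty$ as $N\to\infty$, for all fixed $c,c'>0$ and $r\ge0$. Hence, for large $N$,
$$T\ge n_0,\qquad6DM'\le pT,\qquad\tau'\le\tau^+_{j-1,i+1}\le\tau^-_{j,i}.\tag{12}$$

*First, $\mathsf a$ collects many targets.* Before $\tau$, at most $M$ regular targets of $\mathsf b$ exceed $v_{j-2}+\varepsilon_{j-1}$, and $L(k)\le M$. If the count of $\mathsf b$ is at least $2DM$ in this period, then Lemma 3(a) and (10) give
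$$I^k(i,\mathsf b)\le v_{j-2}+\varepsilon_j\le v_j-1+\varepsilon_j<I^k(i,\mathsf a).$$
So $\mathsf b$ is played at most $3DM$ times before $\tau$. By the definition of $\mathcal T$ and (12), action $\mathsf a$ is played at least $pT-3DM\ge pT/2$ times before $\tau$.

*Next, the index of $\mathsf b$ rises.* Every regular target of $\mathsf b$ collected from $\tau$ on is at least $v_{j-1}-\varepsilon_{j-1}$, and at most $3DM$ targets were collected earlier. Since $L(u)\ge3D^2M$, Lemma 3(b) gives
$$I^k(i,\mathsf b)\ge v_{j-1}-\varepsilon_j\qquad\text{for all }k\ge u.\tag{13}$$

*Finally, $\mathsf a$ is locked out.* Suppose that $\mathsf a$ is played at this state during $[u,\tau^-_{j,i})$, and let $k$ be the first such episode. All earlier targets of $\mathsf a$ were collected before $u\le\tau'$. Hence at most $M'$ of its regular targets exceed
$$\sigma_j+v_{j-2}+\varepsilon_{j-1}=v_{j-1}-\theta+\varepsilon_{j-1}.$$
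By (11), (12) and $\Gamma\ge3D/p$,
$$D(M'+L(k))\le pT/6+pT/3\le n^k(i,\mathsf a).$$
Lemma 3(a) now gives $I^k(i,\mathsf a)\le v_{j-1}-\theta+\varepsilon_j$. Since $2\varepsilon_j<\theta$, this is strictly below the bound in (13), which contradicts greedy selection.

Thus every play of $\mathsf a$ before $\tau^-_{j,i}$ occurs before episode $u$, which proves (i). Every other play occurs at or after $\tau^-_{j,i}\ge\tau'$. If its target is regular, that target is at least $\sigma_j+v_{j-1}-\varepsilon_{j-1}=v_j-\varepsilon_{j-1}$. This proves (ii). $\square$

**Conclusion.** Given a large $x$, choose
$$N=\lceil L_{H-1}(4x)\rceil\le5L_{H-1}(x).$$
Then $\tau^-_{H-1,1}\ge g_{H-1}(N)\ge4x$. Since $L(z)=o(z)$, we have $N=o(L_{H-2}(x))$. For large $x$, it follows that
$$u_{H-1,1}=g_{H-2}(3D^2\Gamma^{3H-2}N)\le x.$$
By Lemma 5(i), the learner starts with action $\mathsf b$ in at least $4x-1-x\ge2x$ of the episodes $k<4x$. Each of these episodes has regret at least $1/2$. Hence $R_K\ge x$ on $\mathcal B\cap\mathcal T$ whenever $K\ge4x$. By (9),
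$$\mathbb P(R_K\ge x)\ge\tfrac12(\eta/H)^{H\Gamma^{2H^2}N}\ge\exp\big(-CL_{H-1}(x)\big).\qquad\square$$

### 6.3 Proof of Proposition 1

Take states $\{1,2\}$ with $s_0=1$. The only nonzero reward is $r_1(2,\cdot)=1$. At stage $0$, each action leads to state $2$ with its own success probability. All later transitions lead to state $1$.

First let both success probabilities be zero. The run is deterministic, $\mathcal E_0$ holds, and $Q^*$ vanishes along the run. Lemma 2 gives
$$\sum_{k\le K}V_0^k(s_0)=O\big(\sqrt{KL(K)}\big)=o(K).$$
Hence both entries at $s_0$ are below $1/4$ at the start of some episode $k^\circ$. Call the action chosen in that episode $\mathsf b$, and let $n^\circ$ be its count. Call the other action $\mathsf a$, and let $q<1/4$ be its table value.

Now give $\mathsf a$ success probability $3/4$ and $\mathsf b$ success probability $1/2$. With positive probability, the episodes before $k^\circ$ are unchanged. Condition on this event. For $t>n^\circ$, let $Z_t$ indicate that the $t$-th draw of $\mathsf b$ is a success. Since $V_1^k(2)\ge1$, the $t$-th target of $\mathsf b$ is at least $Z_t$.

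By Lemma 6(a), Hoeffding's inequality and the Borel–Cantelli lemma, $\sum_{t=n^\circ+1}^nw_{t,n}Z_t\to1/2$ almost surely. Choose $n_1>n^\circ$ so that, with probability at least $1/2$, this sum exceeds $1/4$ for all $n\ge n_1$. This event is increasing in the $Z_t$. It therefore still has probability at least $1/2$ given $Z_{n^\circ+1}=\dots=Z_{n_1}=1$.

On the intersection of these two events, every further update leaves the entry of $\mathsf b$ strictly above $q$. Up to count $n_1$, this holds because the entry starts at or above $q$ and receives targets of at least $1$. From then on, the entry exceeds $1/4$. The entry of $\mathsf a$ stays at $q$, so $\mathsf a$ is never played again at stage $0$. With positive probability, $R_K\ge(K-k^\circ)/4$ for all $K$. $\square$

### 6.4 Proof of Proposition 2

As in the proof of (3), we may assume that $y=x/(8H^2)$ satisfies $1\le L(y)\le y\le K$. Phase $j$ consists of the episodes with $2^j\le L(k)<2^{j+1}$. Use fresh draws in each phase, and require the event $\mathcal E_{2^j}$ for every phase $j$ that meets $[y,K]$. The probability that one of these events fails is at most
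$$\sum_{j\ge0:\ 2^j>L(y)/2}e^{-2^j}\le2e^{-L(y)/2}.$$

In each of these phases, (7) holds from the first episode on. Backward induction in (6) then gives $V_h^k\ge V_h^*$ throughout the phase, because no earlier targets remain. Let $K_j$ be the last episode of the phase that does not exceed $K$. The argument for (8) bounds the sum of $G_k$ over the phase, up to $K_j$, by $m_{K_j}/2$.

Since $\sum_jL(K_j)\le4L(K)$, we obtain $\sum_{k\le K}G_k\le H^2y+2m_K$. Lemma 7 with $\ell=L(y)$ gives $R_K<4m_K+4H^2y\le x$, outside a further event of probability at most $e^{-L(y)}$. $\square$

## Appendix

**Lemma 6.** *The weights $w_{t,n}$, $0\le t\le n$, satisfy:*

*(a) $\sum_{t=0}^nw_{t,n}=1$ and $\max_tw_{t,n}\le2H/(n+1)$;*

*(b) $\sum_{t=1}^nw_{t,n}/\sqrt t\le3/\sqrt{n+1}$;*

*(c) $\sum_{n\ge t}w_{t,n}=1+1/H$;*

*(d) $\sum_{t=0}^mw_{t,n}\le(m+1)/(n+1)$ for $0\le m\le n$.*

*Proof.* In the notation of Jin et al. (2018), $w_{t,n}=\alpha_{n+1}^{t+1}$. These weights sum to one because $\lambda_0=1$. Their Lemma 4.1 states the bound in (a), the identity (c), and the inequality $\sum_{t=0}^nw_{t,n}/\sqrt{t+1}\le2/\sqrt{n+1}$. The last inequality implies (b), since $t+1\le2t$ for $t\ge1$. The sum in (d) equals $\prod_{j=m+1}^n(1-\lambda_j)$, and $1-\lambda_j\le j/(j+1)$. $\square$

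**Lemma 7.** *For every learner and every $\ell\ge0$,*
$$\mathbb P\Big(\exists K:\ R_K\ge2\sum_{k\le K}G_k+2H^2\ell\Big)\le e^{-\ell}.$$

*Proof.* Telescoping the Bellman equation shows that the conditional mean of $G_k$, given the earlier episodes and $\pi^k$, is $V_0^*(s_0)-V_0^{\pi^k}(s_0)$. For $z\in[0,1]$ we have $e^{-z}\le1-z/2$. Hence
$$\exp\Big(\frac{R_K}{2H^2}-\frac1{H^2}\sum_{k\le K}G_k\Big)$$
is a nonnegative supermartingale that starts at $1$. The claim follows from Ville's inequality. $\square$
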